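# MINIMAX NONPARAMETRIC HYPOTHESIS TESTING: MIXED NORMS AND A COMPUTATIONAL BARRIER

Claude

*Autonomous unpublished manuscript*

Running title: Testing under mixed-norm smoothness.

**Abstract.** A periodic signal of $d$ variables is observed in white noise and tested against zero. Under the alternative it is separated from zero in $L_r$ and satisfies finitely many smoothness conditions in mixed Lebesgue norms. We assume a polynomial compactness condition. For every such class, one fast test is optimal up to logarithms in comparison with polynomial statistics of polylogarithmic degree, judged by their means and null variances. If all the norms integrate the variables in the same order, this test is also minimax up to logarithms. For norms of the form $L_p(dx_i;L_q)$, which in the plane are all the mixed norms, we find the minimax rate up to logarithms whatever the orders.

We then consider signals of smoothness $s$ in $L_p(dx_i;L_2)$ for every $i$, where $d\ge2$, $1\le p<2$, $s>1/p-1/2$ and $r=2$. For this convex class we find the minimax rate up to a constant; it contains an iterated logarithm. Under the planted clique conjecture, no polynomial-time test attains its exponent. Under the hypergraph version of the conjecture, the best polynomial-time exponent is $4s''/(4s''+d)$, where $s''=s-1/(2p)+1/4$ is the effective smoothness of Lepski and Spokoiny.

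*Mathematics Subject Classification.* 62G10; Secondary 62G20, 68Q17.

*Key words and phrases.* Inhomogeneous smoothness, minimax testing, mixed norms, planted clique, signal detection.

## 1. Introduction

The minimax theory of nonparametric testing goes back to Ingster, see Ingster (1993). At noise level $\varepsilon$, a univariate signal with $s$ derivatives in $L_2$ becomes detectable when its $L_2$-norm is of order $\varepsilon^{4s/(4s+1)}$. Lepski and Spokoiny (1999) measured smoothness in $L_p$ with $p<2$ and found that $s$ must be replaced by $s''=s-1/(2p)+1/4$. The usual quadratic tests then lose their optimality, but a simple nonlinear test restores it.

Later work treated adaptation (Spokoiny, 1996), other distances and sequence bodies (Baraud, 2002; Ingster and Suslina, 2003), anisotropy (Ingster and Stepanova, 2011) and quadratically convex sets (Neykov, 2023). Jia and Polyanskiy (2025) and Abdalla et al. (2026) give bounds for more general sets. The optimal tests in this theory are built from sums and maxima of simple functions of the empirical coefficients. One may therefore expect that, for a convex smoothness class in a fixed dimension, inhomogeneity changes the rate but leaves optimal testing computationally easy.

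We examine this expectation on the mixed-norm scale of Besov, Il'in and Nikol'skii (1978). It contains the isotropic, anisotropic and dominating mixed smoothness classes. The answer depends on the order in which the norms integrate the variables. If they all use one order, and a compactness condition holds, then a single fast test is minimax up to logarithms, in every dimension and for every $L_r$-distance. If the orders differ, the expectation can fail.

For example, take periodic functions of two variables with

$$\int\big(\|f(x_1,\cdot)\|_2+\|\partial_1f(x_1,\cdot)\|_2\big)dx_1\le1,\qquad \int\big(\|f(\cdot,x_2)\|_2+\|\partial_2f(\cdot,x_2)\|_2\big)dx_2\le1 .$$

We show that the minimax rate of testing in $L_2$ is $\varepsilon^{18/29}(\ln\ln\varepsilon^{-1})^{3/58}$. The fast test attains $\varepsilon^{3/5}$ up to logarithms, which is the two-dimensional form of the Lepski–Spokoiny rate. A polynomial-time test with any better exponent would refute the planted clique conjecture.

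The closest earlier results concern a submatrix with elevated mean. Butucea and Ingster (2013) found its detection boundary, and Knight and Chhor (2026) obtained sharp rates for all shapes. Following Berthet and Rigollet (2013), Ma and Wu (2015) proved a computational barrier for that problem, and Luo and Zhang (2022) treated tensors. There the planted structure is part of the model. Here only smoothness is assumed, and a test must handle all resolution levels, shapes, amplitudes and signs.

Several tools are borrowed. The statistical lower bounds use Ingster's mixture method. Truncated chi-square statistics appear in Spokoiny (1996) and Collier et al. (2017), and scans of them in Knight and Chhor (2026). Our reduction uses a rejection kernel in the sense of Brennan et al. (2019). The bound for polynomials is a weighted tensor analogue of the optimality of star counts for planted subgraphs (Yu et al., 2024).

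Section 2 states the results and Section 3 describes the tests. Section 4 discusses their scope. The proofs are in Section 5.

## 2. The rates of testing

### 2.1. The model

We observe

$$dX(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb T^d=(\mathbb R/\mathbb Z)^d,$$

where $dW$ is Gaussian white noise, $d$ is fixed and $\varepsilon\to0$. Put $L=\ln\varepsilon^{-1}$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the signal.

### 2.2. The null and the alternative

A *mixed norm* $\|\cdot\|_{\rm mix}$ is given by an ordering of the variables and exponents $p_1,\dots,p_d\in[1,\infty]$. One takes the $L_{p_i}$-norm in each $x_i$ in turn, from the innermost variable to the outermost. Mixed norms of arrays are defined in the same way with counting measure.

Given also $s_1,\dots,s_d\ge0$ and an integer $\bar s>\max s_i$, put

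$$\|f\|_*=\max_{I\subset\{i:\,s_i>0\}}\ \sup_{h\in(0,1]^d}\ \prod_{i\in I}h_i^{-s_i}\,\|\Delta_h^If\|_{\rm mix}.\tag{2.1}$$

Here $\Delta^I_h$ is the product over $i\in I$ of the differences of order $\bar s$ with step $h_i$ in $x_i$. A *mixed-norm class* $\mathcal F$ consists of the $f\in L_2$ for which each of finitely many norms (2.1) is at most $M$. For fixed $r\in[1,\infty]$ we test

$$H_0:f=0\qquad\text{against}\qquad H_1:f\in\mathcal F(\varrho)=\{f\in\mathcal F:\|f\|_r\ge\varrho\}.$$

The class is *nested* if all its norms can be written with the same ordering. It is of *slice type* if each norm has the form $L_p(dx_i;L_q)$, that is, $L_q$ in all variables except $x_i$, followed by $L_p$ in $x_i$. The parameters $i,p,q$ may vary from norm to norm. Classes defined by ordinary $L_p$-norms are of both kinds. For $d=2$ every class is of slice type.

Our main example is the class $\mathcal B$ defined by $d$ norms. The $i$-th is based on $L_p(dx_i;L_2)$ and has $s_i=s$ and $s_l=0$ for $l\ne i$. Thus $f$, viewed as an $L_2$-valued function of any one variable, lies in a ball of $B^s_{p,\infty}$.

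*Remark 2.1.* The class enters the proofs only through Lemma 5.1. For integer $s_i$ that lemma also holds with derivatives in place of normalized differences. All results therefore apply to Sobolev balls, including the example in the introduction.

Take a periodized orthonormal Daubechies basis whose smoothness and number of vanishing moments are at least every $\bar s$ in use. Level $0$ consists of the constant function, and level $j\ge1$ of $2^{j-1}$ wavelets. In the tensor product basis the coefficients of $f$ form *blocks* $\theta_{\mathbf j}$, one for each vector $\mathbf j$ of levels. A block is an $n_1\times\dots\times n_d$ array with $N=\prod n_i$ entries. The observations are equivalent to

$$Y_{\mathbf j}=\theta_{\mathbf j}/\varepsilon+\text{independent standard normal noise}.$$

For an array $\theta$, let $\|\theta\|$ be its Euclidean norm and $|\theta|_r=N^{1/2-1/r}\|\theta\|_{\ell_r}$. To each norm (2.1) attach the weight $w=\prod n_i^{s_i+1/2-1/p_i}$. Let $\Theta_{\mathbf j}$ be the set of arrays with $w\|\theta\|_{\rm mix}\le1$ for every norm defining $\mathcal F$. We assume throughout the compactness condition

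$$|\theta|_r\le CN^{-\kappa}\quad\text{for all }\mathbf j\text{ and }\theta\in\Theta_{\mathbf j},\tag{2.2}$$

with some $\kappa>0$. Let $\mathcal J$ be the set of blocks with $N\le\varepsilon^{-2/\kappa}$. It has at most $CL^d$ elements.

### 2.3. Tests and their cost

The error probabilities of a test $\phi$ are

$$\alpha_0(\phi)=P_0(\phi=1),\qquad\alpha_1(\phi,\varrho)=\sup_{f\in\mathcal F(\varrho)}P_f(\phi=0),$$

and their sum is denoted by $\alpha(\phi,\varrho)$. A *polynomial-time test* is a randomized algorithm that reads entries of the arrays $Y_{\mathbf j}$ and stops within $\varepsilon^{-O(1)}$ steps. For all algorithms, real arithmetic, elementary functions and uniform or normal draws have unit cost. See Ma and Wu (2015) for the discretization of Gaussian models.

In the problem $\mathrm{PC}_u(\beta)$ one observes a $u$-uniform hypergraph on $\nu$ vertices. Under the null, edges are present independently with probability $1/2$. Under the alternative, a uniformly chosen set of $\lfloor\nu^\beta\rfloor$ vertices is then made a clique. It is conjectured that, for $\beta<1/2$, no polynomial-time algorithm has a sum of errors with upper limit below $1/2$. The case $u=2$ is the planted clique conjecture; for $u>2$ see Luo and Zhang (2022).

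### 2.4. The main results for the class $\mathcal B$

In this subsection

$$\mathcal F=\mathcal B,\qquad r=2,\qquad d\ge2,\qquad1\le p<2,\qquad s>\gamma:=1/p-1/2.\tag{2.3}$$

Put $s'=s-\gamma$, $s''=s-\gamma/2$ and $\lambda=s'/(s+s')$. Condition (2.2) holds with $\kappa=s'/d$. Define

$$A=\frac ds+\frac{\gamma(1-\lambda^d)}{s^2},\qquad B=\frac{\gamma(1-\lambda^{d-1})}s,\qquad\varrho_\varepsilon=\big(\varepsilon^4(\ln L)^B\big)^{1/(4+A)}.$$

The first two theorems show that $\varrho_\varepsilon$ is the minimax rate.

**Theorem 2.1.** *Assume (2.3). If $\varrho'_\varepsilon/\varrho_\varepsilon\to0$, then all tests satisfy $\liminf\alpha(\phi_\varepsilon,\varrho'_\varepsilon)\ge1$.*

**Theorem 2.2.** *Assume (2.3). For any $\alpha_0,\alpha_1>0$ there are a constant $c_1$ and tests $\phi^*_\varepsilon$ such that, for small $\varepsilon$,*

$$\alpha_0(\phi_\varepsilon^*)\le\alpha_0,\qquad\alpha_1(\phi_\varepsilon^*,c_1\varrho_\varepsilon)\le\alpha_1.$$

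Setting $d=1$ in the formulas gives $A=1/s''$ and $B=0$, which is the rate of Lepski and Spokoiny. Its direct multivariate analogue

$$\varrho^\circ_\varepsilon=\varepsilon^{4s''/(4s''+d)}$$

is not minimax for $d\ge2$. It plays a different role.

**Theorem 2.3.** *Assume (2.3).*

*(i) There are polynomial-time tests with $\alpha(\phi^\circ_\varepsilon,CL^{d+1/2}\varrho_\varepsilon^\circ)\to0$.*

*(ii) Let $2\le u\le d$, $A_u=u/s''+(d-u)/s$ and $\chi>4/(4+A_u)$. Suppose that polynomial-time tests satisfy $\limsup\alpha(\phi_\varepsilon,\varepsilon^\chi)\le\bar\alpha$. Then, for some $\beta<1/2$, a polynomial-time algorithm solves $\mathrm{PC}_u(\beta)$ with a sum of errors whose upper limit is at most $\bar\alpha$.*

Since $A_u=d/s+u\gamma/(s(s+s'))$ and $s'<s$, we have $A<A_2\le A_d=d/s''$. So the ordinary planted clique conjecture implies a gap by a power of $\varepsilon$ in every dimension $d\ge2$. The conjecture for $u=d$ implies that $\varrho^\circ_\varepsilon$ has the best polynomial-time exponent.

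### 2.5. The main results for general classes

A *box* in a block is a nonempty product $R=S_1\times\dots\times S_d$ with $S_i\subset[n_i]$. It is a *fibre* if each $S_i$ is a single point or all of $[n_i]$. A *slice* in direction $i$ is a fibre obtained by fixing only the $i$-th index. Write $\theta_R$ for the restriction of $\theta$ to $R$, and put

$$\omega_\varepsilon^\circ=\sup\big\{|\theta|_r:\ \mathbf j\in\mathcal J,\ \theta\in\Theta_{\mathbf j},\ \|\theta_R\|^2\le\varepsilon^2|R|^{1/2}\text{ for all fibres }R\big\}.$$

**Theorem 2.4.** *Let $\mathcal F$ be any mixed-norm class satisfying (2.2), with $d\ge1$ and $1\le r\le\infty$.*

*(i) Let $T$ be a polynomial of degree at most $D$ in the empirical coefficients, with $E_0T=0$ and $E_0T^2=1$. For $0<\eta\le1$,*

$$\inf\{E_fT:\ f\in\mathcal F(c\eta D^{-d/4}\omega^\circ_\varepsilon)\}\le\eta^2,$$

*where $c$ does not depend on $T$, $D$ or $\eta$.*

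*(ii) If $\mathcal F$ is nested and $\varrho'_\varepsilon/\omega^\circ_\varepsilon\to0$, then all tests satisfy $\liminf\alpha(\phi_\varepsilon,\varrho'_\varepsilon)\ge1$.*

*(iii) The polynomial-time tests $\phi^\circ_\varepsilon$ of Section 3.2 satisfy $\alpha(\phi_\varepsilon^\circ,CL^{d+1/2}\omega_\varepsilon^\circ)\to0$.*

Under (2.3) we shall see that $\omega_\varepsilon^\circ\asymp\varrho_\varepsilon^\circ$. Part (i) then shows, without any conjecture, that a polynomial separating the hypotheses in this sense at the minimax rate has degree at least $\varepsilon^{-c}$.

For a class of slice type, let $\omega^\Box_\varepsilon$ be the supremum of $aK^{1/r}N^{1/2-1/r}$ over blocks $\mathbf j\in\mathcal J$, numbers $0<a\le\varepsilon$, and integers $1\le k_i\le n_i$ and $\max k_i\le K\le\prod k_i$, subject to

$$w\,a\,k_i^{1/p}(K/k_i)^{1/q}\le1\quad\text{for each defining norm }L_p(dx_i;L_q),\tag{2.4}$$

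$$(a/\varepsilon)^4K^2\le\max_{i\in I}k_i\ \prod_{i\in I}k_i\prod_{i\notin I}n_i\quad\text{for all }I\subset[d].\tag{2.5}$$

An empty maximum equals $1$. Once the order of the $k_i$ is fixed, the objective and the inequalities are linear in the logarithms of the variables.

**Theorem 2.5.** *Let $\mathcal F$ be of slice type and satisfy (2.2), with $d\ge2$ and $1\le r\le\infty$. All tests satisfy $\liminf\alpha(\phi_\varepsilon,cL^{-1}\omega^\Box_\varepsilon)\ge1$. The tests $\phi_\varepsilon^\Box$ of Section 3.2 satisfy $\alpha(\phi^\Box_\varepsilon,CL^{2d+3/2}\omega_\varepsilon^\Box)\to0$.*

## 3. The test procedures

### 3.1. Preliminaries

We begin with an informal explanation of the rates for $\mathcal B$. Suppose a signal of norm $\varrho$ is spread evenly over a box with sides $k_1\le\dots\le k_d$ in one block. Its smoothness constraints are tight when

$$n_i^{s'}k_i^\gamma=1/\varrho,\qquad i=1,\dots,d.\tag{3.1}$$

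A test can search over the first $i$ sides of the box and sum squares along the other directions. Logarithms aside, it succeeds when $\varrho^4\ge\varepsilon^4V_i$, where

$$V_i=k_i\prod_{l\le i}k_l\prod_{l>i}n_l,\qquad i=0,\dots,d,\qquad k_0=1.\tag{3.2}$$

The hardest signal makes all the $V_i$ equal, which means $k_i^2=n_ik_{i-1}$. Thus it has a different resolution in each direction, although the class is symmetric in the variables.

For $i\ge2$ the search has exponentially many candidates. Against tests that examine only fibres, one can take $k_i=\sqrt{n_i}$ in every direction. This is the number of peaks in the univariate prior of Lepski and Spokoiny, and it leads to $\varrho^\circ_\varepsilon$.

We now define the critical configuration exactly. Put $\tau=\ln L$, $\tau_0=\tau_1=1$ and $\tau_i=\tau$ for $i\ge2$. With $k_0^*=1$, let $n_i^*,k_i^*$ be the positive solutions of

$$(n_i^*)^{s'}(k_i^*)^\gamma=1/\varrho_\varepsilon,\qquad(k_i^*)^2/n_i^*=k_{i-1}^*\tau_{i-1}/\tau_i,\qquad i=1,\dots,d.\tag{3.3}$$

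### 3.2. Two adaptive tests

For a box $R$, let $k(R)$ be the largest $|S_i|$ among the sides with $S_i\ne[n_i]$. Put $k(R)=1$ if there is no such side. The fibres are the boxes with $k(R)=1$. The test $\phi^\Box_\varepsilon$ rejects if some box in some block of $\mathcal J$ satisfies

$$\|Y_R\|^2-|R|>C_\kappa L\sqrt{|R|\,k(R)},\qquad C_\kappa=4+8/\kappa.\tag{3.4}$$

The test $\phi^\circ_\varepsilon$ applies the same rule to fibres only. It needs $O(2^dN)$ operations per block, so it runs in polynomial time.

### 3.3. A rate-optimal test for $\mathcal B$

Given vectors $Y_1,\dots,Y_n\in\mathbb R^m$ and numbers $k,H\ge1$, put

$$Z_l=\frac{\|Y_l\|^2-m}{\sqrt m},\qquad\Lambda=\ln\Big(e+\frac{nH}{k^2}\Big),\qquad b=2\sqrt\Lambda+\frac{2\Lambda}{\sqrt m},\qquad W_l=(Z_l-b)_+.$$

The elementary test $\psi(k,H)$ rejects if $\sum_l(W_l-E_0W_l)>C_0(k+H)$. The absolute constant $C_0$ is fixed in Lemma 5.3.

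In each block, number the directions so that $n_1\ge\dots\ge n_d$, and set

$$\delta=1+\max_i|\ln(n_i/n_i^*)|,\qquad\varrho_{\mathbf j}=\varrho_\varepsilon\delta^{-(d+1)/2},\qquad k_i=(\varrho_{\mathbf j}n_i^{s'})^{-1/\gamma}.$$

Then $k_1\le\dots\le k_d$. Discard the block if $k_1<1$. Otherwise put $H_i=H\delta+\sum_{1\le l<i}k_l\ln n_l$, where $H$ is a large constant, and run the following tests.

- For $i=0$, apply $\psi(1,H_0)$ to the whole block, regarded as one vector.
- For $1\le i\le d$, consider every choice of sets $S_l\subset[n_l]$, $l<i$, with $|S_l|=\min(\lfloor k_l\rfloor,n_l)$. Restrict the data to $S_1\times\dots\times S_{i-1}\times[n_i]\times\dots\times[n_d]$. Apply $\psi(k_i,H_i)$ to the $n_i$ slices of this array in direction $i$.

The test $\phi^*_\varepsilon$ rejects if any of these tests does.

## 4. Further remarks

### 4.1. The size of the gap

Regard $\varepsilon^{-2}$ as a sample size. Under (2.3), and up to logarithms, detection at distance $\varrho$ needs $\varrho^{-2-A/2}$ observations, while the fast test uses $\varrho^{-2-d/(2s'')}$. As $s\downarrow\gamma$, we have $A\to(d+1)/\gamma$ and $d/s''\to2d/\gamma$. Under the hypergraph conjecture, the restriction to polynomial time can therefore nearly square the sample size when $d$ is large.

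### 4.2. Adaptive testing

Once the basis and $\kappa$ are fixed, $\phi^\circ_\varepsilon$ and $\phi_\varepsilon^\Box$ depend on neither the class nor $r$. The test $\phi_\varepsilon^*$ uses $s$ and $p$. We do not determine the exact logarithmic cost of adaptation.

### 4.3. Other classes

For $d\ge3$ there are classes that are neither nested nor of slice type. Parts (i) and (iii) of Theorem 2.4 cover them, but their minimax rate over all tests remains open. A reduction from planted clique is proved here only for $\mathcal B$.

## 5. Proofs

### 5.1. Auxiliary results

Let $f_\theta$ be the function with coefficients $\theta$ in one block and zero elsewhere.

**Lemma 5.1.** *For every norm (2.1), uniformly over blocks,*

$$w\|\theta_{\mathbf j}\|_{\rm mix}\le C\|f\|_*,\qquad\|f_\theta\|_*\le Cw\|\theta\|_{\rm mix}.$$

*Hence $f\in\mathcal F$ implies $c\theta_{\mathbf j}\in\Theta_{\mathbf j}$, and $\theta\in\Theta_{\mathbf j}$ implies $cf_\theta\in\mathcal F$. Also $\|f_\theta\|_r\asymp|\theta|_r$.*

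*Proof.* Take a function bounded by $\sqrt n$ and supported on a bounded number of arcs of length $C/n$, and consider its translates by $l/n$, $l\in[n]$. By Hölder's inequality, integration against them maps $L_p$ to $\ell_p$ with norm at most $Cn^{1/p-1/2}$. Forming their linear combinations maps $\ell_p$ to $L_p$ with norm at most $Cn^{1/2-1/p}$. By the triangle inequality the same bounds hold for Banach-valued functions. They can therefore be applied one variable at a time in any mixed norm.

The filter polynomial of the wavelet is divisible by $(z-1)^{\bar s}$, see Daubechies (1992). So the wavelet is a difference of order $\bar s$, with step $-1/2$, of a bounded compactly supported function. In each direction with $s_i>0$ and $j_i\ge1$, move this difference onto $f$. Its step is then $h_i=1/(2n_i)$, and the first inequality follows.

A difference of order $\bar s$ and step $h_i$ of a wavelet is bounded by $C\sqrt{n_i}\min(1,n_ih_i)^{\bar s}\le C\sqrt{n_i}(n_ih_i)^{s_i}$. It is supported on $\bar s+1$ arcs of length $C/n_i$. This gives the second inequality. The last assertion is the case $s_i=0$, $p_i=r$.

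For Sobolev norms, the first inequality holds because derivatives control differences. The second holds because the $s_i$-th derivative of a wavelet is bounded by $Cn_i^{s_i+1/2}$. □

We use four standard facts.

**(a)** Let $\vartheta,\vartheta'$ be independent arrays drawn from a prior. Under $P_0$, the mixture likelihood ratio has second moment $E\exp(\langle\vartheta,\vartheta'\rangle/\varepsilon^2)$. If this tends to $1$ and $P(f_\vartheta\in\mathcal F(\varrho))\to1$, then $\liminf\alpha(\phi_\varepsilon,\varrho)\ge1$ for all tests (Ingster, 1993).

**(b)** Let $U$ be the size of the intersection of two independent uniform $k$-subsets of $[n]$, and let $\mu=k^2/n$. Then $Ee^{zU}\le\exp(\mu(e^z-1))$ (Hoeffding, 1963).

**(c)** If $Y\sim\mathcal N(\vartheta,I_m)$ and $z>0$, each of the following inequalities fails with probability at most $e^{-z}$ (Birgé, 2001):

$$-2\sqrt{(m+2\|\vartheta\|^2)z}\ \le\ \|Y\|^2-m-\|\vartheta\|^2\ \le\ 2\sqrt{(m+2\|\vartheta\|^2)z}+2z.$$

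**(d)** Let a sequence have $\ell_p$-norm at most $h$, where $p<2$. The terms outside the $\lfloor k\rfloor$ largest are at most $hk^{-1/p}$ in modulus. Their squares therefore sum to at most $h^2k^{-2\gamma}$.

For $\mathcal B$, the condition $\theta\in\Theta_{\mathbf j}$ says that, for each $i$, the Euclidean norms of the slices in direction $i$ have $\ell_p$-norm at most $n_i^{-s'}$.

**Lemma 5.2.** *Assume (2.3). Put $\sigma_i=(\gamma/s')\lambda^{d-i+1}$ for $1\le i\le d$ and $\sigma_0=1-\sum_{i\ge1}\sigma_i$. All $\sigma_i$ are positive, and (3.1) implies*

$$\prod_{i=0}^dV_i^{\sigma_i}=\varrho^{-A}.\tag{5.1}$$

*At the configuration (3.3),*

$$\tau_iV_i^*=V^*:=(\varrho_\varepsilon/\varepsilon)^4,\qquad i=0,\dots,d.\tag{5.2}$$

*Moreover, for small $\varepsilon$ and $1\le i\le d$,*

$$n_i^*/k_i^*\ge k_i^*/k_{i-1}^*\ge\varepsilon^{-c},\qquad n_i^*\le\varepsilon^{-C}.\tag{5.3}$$

*Proof.* Since $\lambda/(1-\lambda)=s'/s$, we have $\Sigma_i:=\sum_{l\ge i}\sigma_l=(\gamma/s)(1-\lambda^{d-i+1})$ for $i\ge1$. In particular $\sigma_0>0$ and $\Sigma_2=B$.

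On the left of (5.1), $n_i$ has exponent $1-\Sigma_i=s'g_i$ and $k_i$ has exponent $\Sigma_i+\sigma_i=\gamma g_i$, where

$$g_i=\frac1s+\frac{\gamma\lambda^{d-i+1}}{ss'}.$$

Since $\sum g_i=A$, (5.1) follows.

Next, $V_i/V_{i-1}=k_i^2/(n_ik_{i-1})$, so (3.3) makes all the $\tau_iV_i^*$ equal. By (5.1) their common value is $\tau^B\varrho_\varepsilon^{-A}=V^*$.

Finally, (3.3) gives $k_i^*=(\varrho_\varepsilon^{-1/s'}k_{i-1}^*\tau_{i-1}/\tau_i)^\lambda$. Hence $k_i^*=\varrho_\varepsilon^{-(1-\lambda^i)/s+o(1)}$, which with (3.3) yields (5.3). □

### 5.2. Proof of Theorem 2.1

Let $\eta=\varrho_\varepsilon'/\varrho_\varepsilon$. Choose a block with $n_i^*\le n_i<2n_i^*$, and put $k_i=\lfloor k_i^*\rfloor$. Draw independent uniform $k_i$-subsets $S_i\subset[n_i]$. Let $\vartheta$ vanish off $\prod S_i$ and have entries $\pm a\varepsilon$ on it, with independent fair signs. Choose $a$ so that $\|\vartheta\|=\varrho_\varepsilon'$.

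In direction $i$ the slice norms have $\ell_p$-norm $\varrho'_\varepsilon k_i^\gamma\le C\eta n_i^{-s'}$. Hence $f_\vartheta\in\mathcal F(\varrho_\varepsilon')$ for small $\varepsilon$.

Let $U_1,\dots,U_d$ be the overlaps of the sides in two independent draws. They are independent. By (3.3), their means satisfy $\mu_1\le1$ and $\mu_i\le2k_{i-1}\tau_{i-1}/\tau_i$ for $i\ge2$. Put

$$\Gamma_i=\prod_{l=1}^i\frac{U_l}{k_l}\le1,\qquad G_i(z)=E\exp(z\tau_i\Gamma_{i-1}U_i).$$

By (5.2) with $i=d$,

$$a^4=\frac{\eta^4V^*}{(k_1\cdots k_d)^2}\le\frac{C\eta^4\tau}{k_1\cdots k_{d-1}}.$$

The second moment in (a) is therefore

$$E(\cosh a^2)^{U_1\cdots U_d}\le E\exp(a^4U_1\cdots U_d/2)\le G_d(C\eta^4).$$

We claim that, for $i\ge2$ and uniformly in $0\le z\le1/2$,

$$G_i(z)\le G_{i-1}(4z)+o(1).\tag{5.4}$$

Integrate out $U_i$, using (b) and $e^y-1\le ye^y$. This gives

$$G_i(z)\le E\exp\big(2z\tau_{i-1}\Gamma_{i-2}U_{i-1}\,e^{z\tau\Gamma_{i-1}}\big).$$

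Write $U,k,n$ for $U_{i-1},k_{i-1},n_{i-1}$. On the event $U\le k/\tau$ we have $e^{z\tau\Gamma_{i-1}}\le e^{1/2}<2$, so this event contributes at most $G_{i-1}(4z)$.

On its complement the exponent is at most $\tau\sqrt L\,U$. By (b), the contribution is at most

$$e^{-k/\tau}Ee^{(\tau\sqrt L+1)U}\le\exp\Big(-\frac k\tau+k\cdot\frac kn\,e^{\tau\sqrt L+1}\Big).$$

This tends to zero, because $k/n\le e^{-cL}$ and $k/\tau\to\infty$ by (5.3), while $\tau\sqrt L=o(L)$. This proves (5.4).

Since $G_1(z)\le\exp(e^z-1)$ and $\eta\to0$, iteration of (5.4) shows that the second moment tends to $1$. Now apply (a). □

### 5.3. Proof of Theorem 2.2

**Lemma 5.3.** *Let $Y_l\sim\mathcal N(\vartheta_l,I_m)$, $l\in[n]$, be independent. There are absolute constants $C_0,C$ with the following properties. The test $\psi(k,H)$ has level at most $e^{-H}$. It rejects with probability at least $1-2e^{-H}$ if some set $S$ with $|S|\le k$ satisfies*

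$$\mathcal E:=\sum_{l\in S}\|\vartheta_l\|^2\ge C\big(k\sqrt{m\Lambda}+k\Lambda+H\sqrt m\big).\tag{5.5}$$

*Proof.* Under the null, (c) gives $P(W_l>2\sqrt z+2z)\le e^{-\Lambda-z}$ for $z\ge0$. Hence $E_0W_l^v\le e^{-\Lambda}C^vv!$ for integers $v\ge1$. By Bernstein's inequality, a sum of at most $n$ centered variables $W_l$ exceeds $C(\sqrt{ne^{-\Lambda}H}+H)$ with probability at most $e^{-H}$. The same holds for its negative. Since $ne^{-\Lambda}H\le k^2$, this fixes $C_0$ and proves the bound on the level.

Under any signal, each $W_l$ is stochastically at least as large as under the null. So the terms outside $S$ sum to at least $-C_0(k+H)$, except with probability $e^{-H}$.

On $S$ we use $W_l-E_0W_l\ge Z_l-b-C$. By (c), except with probability $e^{-H}$,

$$\sum_{l\in S}Z_l\ge\frac{\mathcal E-2\sqrt{(km+2\mathcal E)H}}{\sqrt m}\ge\frac{\mathcal E}{2\sqrt m}-2\sqrt{kH}-4H.$$

Since $b\ge2$, the statistic exceeds its threshold once $\mathcal E\ge C\sqrt m(kb+H)$. This is (5.5). □

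*The error of the first kind.* At most $Cz^d$ blocks have $\delta\le z$. Therefore

$$\sum_{\mathbf j}\delta^{-(d+1)}\le C.\tag{5.6}$$

At step $i$ there are at most $\exp(H_i-H\delta)$ choices of sets. So the level of $\phi^*_\varepsilon$ is at most $(d+1)\sum_{\mathbf j}e^{-H\delta}$. Fix $H\ge1$ so that this is at most $\alpha_0$ and $2e^{-H}\le\alpha_1$. Below, the constants $c,C$ may depend on $H$ but not on $c_1$.

*Locating the signal.* Let $f\in\mathcal F(c_1\varrho_\varepsilon)$. By (5.6), some block has $\|\theta_{\mathbf j}\|\ge cc_1\varrho_{\mathbf j}$. Also $\|\theta_{\mathbf j}\|\le Cn_1^{-s'}$. For large $c_1$ it follows that $k_1\ge1$, so the block is retained.

Let $S_i$ index the $\min(\lfloor k_i\rfloor,n_i)$ slices of largest norm in direction $i$. By (d), the other slices in that direction have total squared norm at most $C\varrho_{\mathbf j}^2$. For large $c_1$, the box $R=\prod S_i$ thus satisfies

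$$\|\theta_R\|^2\ge cc_1^2\varrho_{\mathbf j}^2.\tag{5.7}$$

Consider the test at step $i$ that uses $S_1,\dots,S_{i-1}$. Its vectors have dimension at most $m_i=V_i/k_i^2$. By Lemma 5.3, it rejects with probability at least $1-\alpha_1$ if $\|\theta_R\|^2\ge C\varepsilon^2\Psi_i$, where

$$\Psi_i=\sqrt{V_i}\Big(\sqrt{\Lambda_i}+\frac{\Lambda_i}{\sqrt{m_i}}+\frac{H_i}{k_i}\Big),\qquad\Lambda_i=\ln\Big(e+\frac{n_iH_i}{k_i^2}\Big),\qquad n_0=k_0=1.$$

In view of (5.7), it remains to prove that every retained block satisfies

$$\min_i\Psi_i\le C\varrho_{\mathbf j}^2/\varepsilon^2.\tag{5.8}$$

*The logarithmic factors.* A retained block has $n_1^{s'}\le\delta^{(d+1)/2}/\varrho_\varepsilon$ and $\delta\le CL+\ln n_1$. Hence $\ln n_1\le CL$ and $\delta\le CL$. With $y_i=\ln(n_i/n_i^*)$ we have

$$\ln(k_i/k_i^*)=-\frac{s'}\gamma y_i+\frac{d+1}{2\gamma}\ln\delta,\qquad1\le i\le d.\tag{5.9}$$

So $n_i$ and $k_i$ are within a factor $e^{C\delta}$ of their critical values.

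For $i=0,1$, it follows from (3.3) that $\Lambda_i\le C\delta$, and $H_i=H\delta$. For $i\ge2$ we have $H_i\le CLk_{i-1}$. Then (3.3) gives $n_iH_i/k_i^2\le CL\tau e^{C\delta}$, so $\Lambda_i\le C(\tau+\delta)\le CL$. Since $m_i\ge k_1$, (5.3) yields

$$\frac{\Lambda_i}{\sqrt{m_i}}+\frac{H_i}{k_i}\le CL\Big(k_1^{-1/2}+\frac{k_{i-1}}{k_i}\Big)\le CL\min(1,e^{C\delta-cL})\le C\delta.$$

For the last step, treat separately the cases where the exponent is below and above $-cL/2$. Thus, for every $i$,

$$\Psi_i\le C\delta\sqrt{\tau_iV_i}.\tag{5.10}$$

*Decay away from the critical blocks.* By (5.2) and (5.9),

$$\ln(\tau_iV_i/V^*)=\ell_i(y)+O(\ln\delta),$$

where the $\ell_i$ are linear forms that do not depend on $\varepsilon$. Identity (5.1) gives $\sum\sigma_i\ell_i=0$. With $y_0=0$,

$$\ell_i(y)-\ell_{i-1}(y)=-(1+2s'/\gamma)y_i+(s'/\gamma)y_{i-1},$$

so the forms vanish together only at $y=0$. Since all $\sigma_i$ are positive, $\min_i\ell_i(y)<0$ for $y\ne0$. By homogeneity and compactness, $\min_i\ell_i(y)\le-c\max_i|y_i|=-c(\delta-1)$. With (5.10) this gives

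$$\min_i\Psi_i\le C\delta^Ce^{-c\delta}\sqrt{V^*}\le C\delta^{-(d+1)}\varrho_\varepsilon^2/\varepsilon^2,$$

which is (5.8). □

### 5.4. Proof of Theorem 2.4

The block with $\mathbf j=0$ shows that $\omega_\varepsilon^\circ\ge\varepsilon$, and likewise $\omega_\varepsilon^\Box\ge\varepsilon$. For the lower bounds, fix an array $\theta$ admissible in the definition of $\omega_\varepsilon^\circ$ with $|\theta|_r\ge\omega_\varepsilon^\circ/2$. Let $v$ be the array of squares of the entries of $\theta/\varepsilon$. Its sum over any fibre $R$ is at most $|R|^{1/2}$.

*Part (i).* Let $g$ act on positions by independent uniform permutations of the $d$ indices. Form $\vartheta$ by permuting $t\theta$ with $g$ and attaching independent fair signs, where $t=c'\eta D^{-d/4}$ and $c'\le1$ is small. These permutations and signs preserve all mixed norms. By Lemma 5.1, $f_\vartheta$ lies in the stated alternative.

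We first show that

$$E\langle v,gv\rangle^l\le(2l)^{dl},\qquad l\ge1.\tag{5.11}$$

The left side equals

$$\sum_{z^1,\dots,z^l}\ \sum_{y^1,\dots,y^l}\ \prod_{j=1}^lv(z^j)v(y^j)\ P(gz^j=y^j\text{ for all }j).$$

Fix the first $j-1$ pairs and sum over the $j$-th, using the conditional probability of $gz^j=y^j$. Let $I$ be the set of directions in which the index of $z^j$ has already occurred.

For $i\in I$, there are at most $l$ choices of $z_i^j$, and each determines $y_i^j$. For $i\notin I$, suppose $m<\min(l,n_i)$ distinct indices have occurred in direction $i$. The conditional probability in that direction is at most $1/(n_i-m)\le(m+1)/n_i\le l/n_i$.

Summing over the indices outside $I$ produces two fibre sums, whose product is at most $\prod_{i\notin I}n_i$. Each $I$ thus contributes at most $l^d$. Summing over $I$ and iterating from $j=l$ down to $j=1$ proves (5.11).

The projection of the mixture likelihood ratio onto polynomials of degree at most $D$ has squared norm $\sum_{j\le D}E(\langle\vartheta,\vartheta'\rangle/\varepsilon^2)^j/j!$, see Kunisky et al. (2019). Given the permutations, the inner product is a Rademacher sum. Its odd moments vanish, and its even moments are at most those of a normal variable with the same variance. So the squared norm is at most

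$$\sum_{2l\le D}\frac{t^{4l}E\langle v,gv\rangle^l}{2^l\,l!}\le\exp(t^4D^d/2)\le1+\eta^4.$$

Since $E_0T=0$, the Cauchy–Schwarz inequality bounds the prior mean of $E_fT$ by $\eta^2$.

*Part (ii).* Number the variables from outermost to innermost. Now let $g$ permute the first index uniformly and then act independently within each slice by the same rule in dimension $d-1$. This is a uniform element of a group that preserves all the defining norms.

Let $v,v'$ be nonnegative arrays whose fibre sums are at most $|R|^{1/2}$, and write $|v|$ for the sum of all entries. We claim that

$$E\exp(z\langle v,gv'\rangle)\le\exp(2^dz|v||v'|/N),\qquad0\le z\le2^{-d}.\tag{5.12}$$

For $d=0$ this is an equality. For the induction step, let $b_l,b'_l\in[0,1]$ be the slice sums of $v,v'$ in direction $1$, divided by $\sqrt{N/n_1}$. Given the first permutation $\pi$, the induction hypothesis bounds the expectation by $\prod_l\exp(2^{d-1}zb_lb'_{\pi(l)})$.

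The variables $b'_{\pi(l)}$ are negatively associated (Joag-Dev and Proschan, 1983). Hence the mean of a product of nonnegative increasing functions of them is at most the product of the means. Using $e^y\le1+2y$ on $[0,1]$, we obtain the bound $\exp(2^dz\sum b_l\sum b_l'/n_1)$, which is (5.12).

Permute $t\theta$ by $g$ and attach random signs, with $t=C\varrho_\varepsilon'/\omega_\varepsilon^\circ\to0$. For small $\varepsilon$, this prior is supported on $\mathcal F(\varrho'_\varepsilon)$. Its second moment is at most

$$E\exp(t^4\langle v,gv\rangle/2)\le\exp(2^{d-1}t^4)\to1,$$

and (a) applies.

*Part (iii).* We treat $\phi_\varepsilon^\circ$ and $\phi_\varepsilon^\Box$ together. A block has at most $2^dN^k$ boxes with $k(R)=k$. Apply (c) with $z=(1+2/\kappa)kL$ and use $k\le|R|$. Under the null, (3.4) then has probability at most $e^{-z}$. So both levels are at most $CL^d\sum_{k\ge1}e^{-kL}\to0$.

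Suppose that an examined box has $\|\theta_R\|^2\ge2C_\kappa L\varepsilon^2\sqrt{|R|k(R)}$. By Chebyshev's inequality the test rejects with probability $1-O(1/L)$.

Otherwise, for each $\mathbf j\in\mathcal J$, the array $\theta=\theta_{\mathbf j}/(C\sqrt L)$ belongs to $\Theta_{\mathbf j}$ and satisfies

$$\|\theta_R\|^2\le\varepsilon^2\sqrt{|R|k(R)}\quad\text{for all examined boxes}.\tag{5.13}$$

For $\phi^\circ_\varepsilon$ this gives $|\theta_{\mathbf j}|_r\le C\sqrt L\,\omega^\circ_\varepsilon$. By Lemma 5.1 and (2.2),

$$\|f\|_r\le C\sum_{\mathbf j\in\mathcal J}|\theta_{\mathbf j}|_r+C\varepsilon\sum_{\mathbf j\notin\mathcal J}N^{-\kappa/2}\le CL^d\max_{\mathbf j\in\mathcal J}|\theta_{\mathbf j}|_r+C\varepsilon.\tag{5.14}$$

Hence $\|f\|_r\le CL^{d+1/2}\omega_\varepsilon^\circ$, and every larger signal in $\mathcal F$ falls under the first case. □

### 5.5. Proof of Theorem 2.5

*The lower bound.* Take admissible $\mathbf j,a,k_i,K$ that attain at least half of $\omega_\varepsilon^\Box$. Number the directions so that $k_1\le\dots\le k_d$. Draw a uniform box with these sides, and keep each of its entries independently with probability $\pi_0=\min(1,LK/\prod k_i)$. Give the kept entries the values $\pm\eta a$, with independent fair signs and $\eta=c'/L$.

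By Chebyshev's inequality, at least $K$ entries are kept with probability tending to one. A slice in direction $i$ keeps on average at most $LK/k_i$ entries, and $K/k_i\ge1$. There are at most $d\varepsilon^{-2/\kappa}$ slices. By the Chernoff bound, with probability tending to one each keeps at most $CLK/k_i$ entries. On these events, (2.4) and Lemma 5.1 give $f_\vartheta\in\mathcal F(c\omega_\varepsilon^\Box/L)$, provided $c'$ is small.

Let $U_i$ be the overlaps and $\mu_i=k_i^2/n_i$. Since $\eta a\le\varepsilon$, the second moment is

$$E\big(1+\pi_0^2(\cosh(\eta^2a^2/\varepsilon^2)-1)\big)^{U_1\cdots U_d}\le Ee^{zU_1\cdots U_d},\qquad z=\pi_0^2(\eta a/\varepsilon)^4.$$

Condition (2.5) with $I=\{1,\dots,i\}$ gives

$$z\prod_{1\le l<i}k_l\prod_{l>i}\mu_l\le L^2\eta^4\to0,\qquad i=0,\dots,d.$$

Integrate out $U_d,\dots,U_1$ in turn. By the last display, the coefficient $y$ of the current variable is at most $1$ at each stage, so (b) gives $Ee^{yU_i}\le e^{2y\mu_i}$. The result is at most $\exp(2^dz\prod\mu_i)\to1$, and (a) applies.

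*The upper bound.* By the argument leading to (5.14), it suffices to prove the following. If $\mathbf j\in\mathcal J$ and a nonzero $\theta\in\Theta_{\mathbf j}$ satisfies (5.13) for all boxes, then $|\theta|_r\le CL^{d+1}\omega^\Box_\varepsilon$.

The entries smaller in modulus than $\|\theta\|_{\ell_r}/(2N)$ have total $\ell_r$-norm at most $\|\theta\|_{\ell_r}/2$. The others fall into at most $CL$ dyadic ranges. So there are $a>0$ and a nonempty set $\Omega_0$ of positions with moduli in $[a,2a)$ such that $a|\Omega_0|^{1/r}\ge c\|\theta\|_{\ell_r}/L$.

Classify each point of $\Omega_0$ by the dyadic ranges of the numbers of points of $\Omega_0$ in its $d$ slices. There are at most $CL^d$ classes. Let $\Omega$ be the largest, with ranges $[\nu_i,2\nu_i)$. Let $S_i$ be its projections, and put $K=|\Omega|$ and $k_i=|S_i|$. Then

$$\max k_i\le K\le\prod k_i,\qquad K\le2k_i\nu_i,\qquad aK^{1/r}\ge c\|\theta\|_{\ell_r}/L^{d+1}.$$

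Each slice indexed by $S_i$ has at least $K/(2k_i)$ entries of modulus at least $a$. Hence (2.4) holds with $a/2$ in place of $a$. Inequality (5.13) for a single entry gives $a\le\varepsilon$. For the box with sides $S_i$, $i\in I$, and full sides otherwise, it gives (2.5). Thus $(a/2)K^{1/r}N^{1/2-1/r}\le\omega_\varepsilon^\Box$, as required. □

### 5.6. Proof of Theorem 2.3

*Part (i).* We show that $\omega_\varepsilon^\circ\asymp\varrho^\circ_\varepsilon$ and apply Theorem 2.4(iii).

Let $\theta$ be admissible for $\omega^\circ_\varepsilon$, with $h=\|\theta\|>0$. By (d), half of $h^2$ lies in a box with sides at most $(\sqrt{2d}/(hn_i^{s'}))^{1/\gamma}$. Single entries and the whole block are fibres, so

$$(h/\varepsilon)^2\le C(h^dN^{s'})^{-1/\gamma},\qquad N\ge(h/\varepsilon)^4.$$

Eliminating $N$ gives $h^d(h/\varepsilon)^{4s''}\le C$, that is, $h\le C\varrho_\varepsilon^\circ$.

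Conversely, let $n$ be the largest power of $4$ with $\varepsilon n^{s''+d/4}\le1$. In a block with all $n_i=n$, put entries $\varepsilon$ on a box with sides $\sqrt n$. This array lies in $\Theta_{\mathbf j}$, satisfies the fibre conditions and has norm $\varepsilon n^{d/4}\asymp\varrho^\circ_\varepsilon$. By (2.2), the block is in $\mathcal J$ for small $\varepsilon$.

*Part (ii).* Fix rational $\beta\in(0,1/2)$ and $\zeta>0$, to be chosen below. Given a hypergraph on $\nu$ vertices, let $n$ be the largest power of $2$ with $un\le\nu$. Select $u$ disjoint groups of $n$ vertices. The edges with one vertex in each group form an array of bits indexed by $[n]^u$.

Under the null, these bits are independent and fair. Given a planted clique, they equal $1$ on a box $S_1\times\dots\times S_u$ and are independent and fair elsewhere. With probability tending to one, all $|S_i|\asymp n^\beta$.

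Let $\bar n\asymp n^{s''/s}$ be a power of $2$. Put $m=\bar n^{d-u}$ and define $a$ by $ma^4=n^{-\zeta}$. Let $Q=\mathcal N(0,I_m)$, and let $P$ be the law obtained by adding independent fair signs $\pm a$ to the coordinates. The density of $P$ with respect to $Q$ is

$$F(y)=\prod_{l=1}^me^{-a^2/2}\cosh(ay_l).$$

Put $\bar F=\min(F,2)$ and $\delta_n=E_Q(F-\bar F)$. For $v=\lfloor n^{\zeta/4}\rfloor$ and independent fair signs $\xi_i$, Hoeffding's lemma gives

$$E_QF^v=\Big(E\exp\Big(a^2\sum_{i<j\le v}\xi_i\xi_j\Big)\Big)^m\le\exp(ma^4v^4/8)\le2.$$

Thus $\delta_n\le2^{1-v}E_QF^v$ decays faster than any power of $n$.

Transform each bit independently into a vector of $\mathbb R^m$, as follows. Draw $y\sim Q$. Accept it with probability $\bar F(y)/2$ if the bit is $1$, and with probability $1-\bar F(y)/2$ otherwise. Repeat at most $n$ times, and return zero if nothing is accepted. Failure has probability at most $((1+\delta_n)/2)^n$.

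Given acceptance, the output has density $\bar F/(1-\delta_n)$ for the bit $1$ and $(2-\bar F)/(1+\delta_n)$ for the bit $0$. The first density dominates $\bar F$, so its law is within $\delta_n$ of $P$ in total variation. The average of the two is at least $1/(1+\delta_n)$, so its law is within $\delta_n$ of $Q$. The total error over all $n^u$ bits tends to zero.

Use these vectors as $Y_{\mathbf j}$ in a block with $u$ sides $n$ and $d-u$ sides $\bar n$. Generate any other coefficient requested by the test as pure noise. Run $\phi_\varepsilon$ with

$$\varepsilon=n^{-s''}(mn^u)^{-1/4}\asymp n^{-s''(4+A_u)/4}.$$

The whole procedure takes time polynomial in $\nu$.

Up to $o(1)$ in total variation, the null hypergraph produces $P_0$. The planted hypergraph produces a mixture of the laws $P_{f_\vartheta}$, where $\vartheta$ has entries $\pm a\varepsilon$ on $S_1\times\dots\times S_u\times[\bar n]^{d-u}$ and all $|S_i|\asymp n^\beta$. For these arrays,

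$$\|\vartheta\|\asymp a\varepsilon\sqrt{mn^{u\beta}}=n^{-s''-\zeta/4-u(1-2\beta)/4}.$$

In a direction $i\le u$, the weighted mixed norm is $\|\vartheta\||S_i|^\gamma n^{s'}$. In the other directions it is $\|\vartheta\|\bar n^s$. Both are $O(\|\vartheta\|n^{s''})=o(1)$, so $f_\vartheta\in\mathcal B$ for large $\nu$.

Finally, $\chi>4/(4+A_u)$ means that $\varepsilon^\chi\asymp n^{-s''-c}$ for some $c>0$ that does not depend on $\beta$ or $\zeta$. Choose $\zeta$ and $1-2\beta$ so small that $\|\vartheta\|\ge\varepsilon^\chi$ for large $\nu$. The sum of errors in $\mathrm{PC}_u(\beta)$ is then at most $\alpha(\phi_\varepsilon,\varepsilon^\chi)+o(1)$. □
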